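\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\DT}{\mathit{DT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparsest Undirected Greedy Routing Networks\\ Are APX-Hard in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy routing works in a network if every node has, for every destination, a neighbor that is closer to that destination. Lenzner and Machaira study a game in which agents at fixed positions create such a network while buying as few edges as possible. For agents in the Euclidean plane they compute the sparsest network with directed edges in polynomial time. For undirected edges they obtain only an approximation, and only approximate equilibria.

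We prove that with undirected edges the problem is APX-hard in the Euclidean plane, even for polynomially bounded integer coordinates. So, unlike the Euclidean traveling salesperson and Steiner tree problems, it has no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$. Under the Exponential Time Hypothesis it cannot be solved in time $2^{o(n)}$. Both lower bounds also hold for finding a cheapest Nash equilibrium. They follow from an exact, linear-size encoding of arbitrary set packing instances by planar point sets.

We complement this with a positive result for the restricted game in which agents may buy only edges of a Delaunay triangulation. There, an exact Nash equilibrium that enables greedy routing always exists and can be computed in polynomial time, and the social optimum has an approximation scheme.
\end{abstract}

\section{Introduction}
A sensor that knows its own position and the positions of its neighbors can route without a routing table: it hands each packet to a neighbor that is closer to the destination. If this rule never gets stuck, the network is called \emph{navigable}. Links are costly, so the basic design problem is to find, for given positions, a navigable network with as few edges as possible.

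Lenzner and Machaira~\cite{LM} study this problem together with its strategic version, in which every node pays for its own edges. If edges are directed, each node solves a covering problem of its own, and in the plane this takes polynomial time. If edges are undirected, one edge can help both of its endpoints, and the covering problems become coupled. For this case they give an algorithm that computes an approximate equilibrium in the plane with at most $1.8$ times the optimal number of edges. This leaves two questions. Can one efficiently get arbitrarily close to the optimum, at least with central coordination? And can one get exact stability? The second question is the open problem posed in~\cite{LM}.

There are good reasons to expect a positive answer to the first question. Every planar point set has a planar navigable network, namely its Delaunay triangulation, and no node needs more than six edges. Classical network design problems in the plane have approximation schemes~\cite{Arora,Mitchell}, and the Euclidean traveling salesperson problem can be solved in time $2^{O(\sqrt n)}$~\cite{BBKK}.

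We show that the answer is nevertheless negative, unless $\mathrm{P}=\mathrm{NP}$. Deciding which edges should help both of their endpoints is as hard as set packing on an arbitrary set system. The hardness relies on edges outside the Delaunay triangulation. If such edges are forbidden, we answer both questions positively.

\subsection{Model and Preliminaries}
We use the undirected model of~\cite{LM}. The agents are the $n\ge 2$ points of a set $\P$ in a metric space with distance $d$. Unless stated otherwise, this space is the Euclidean plane. The words \emph{closer} and \emph{farther} always refer to strict inequalities.

A \emph{strategy} $S_u$ of agent $u$ is a set of edges $\{u,v\}$ that $u$ buys. A strategy-profile $\s=(S_u)_{u\in\P}$ defines the network $G(\s)$ with edge set $\bigcup_u S_u$. A \emph{greedy routing path} to $t$ is a path ending in $t$ on which every node is closer to $t$ than the previous one. The \emph{cost} of $u$ is $|S_u|$ if $u$ has a greedy routing path to every other agent, and $\infty$ otherwise. A network is \emph{navigable} if all agents have all these paths. The \emph{social cost} is the sum of the agents' costs. A \emph{social optimum} (SO) minimizes it, so it is a navigable network with the fewest edges.

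A profile is a \emph{Nash equilibrium} (NE) if no agent can lower its cost by changing its strategy. It is a \emph{$\beta$-NE} if no agent can get below $1/\beta$ times its current cost.

A \emph{Delaunay triangulation} $\DT$ of a non-collinear set $\P$ is a triangulation of the convex hull of $\P$, with vertex set $\P$, in which no circumcircle of a triangle has a point of $\P$ in its interior. In the \emph{Delaunay game} one such triangulation is fixed and only its edges are \emph{admissible}, i.e., may be bought. In the \emph{unrestricted game} of~\cite{LM}, which is our default, all edges are admissible.

A \emph{demand} is an ordered pair $(u,t)$ of distinct agents. Its \emph{candidate set} is
\[
C(u,t)=\{v\in\P : d(v,t)<d(u,t)\}.
\]
The edges that \emph{serve} the demand $(u,t)$ are the edges $\{u,v\}$ with $v\in C(u,t)$.

In \textsc{set packing} we are given non-empty sets $Q_1,\dots,Q_k\subseteq\{1,\dots,m\}$. A \emph{packing} is a set $I\subseteq\{1,\dots,k\}$ such that the sets $Q_i$ with $i\in I$ are pairwise disjoint. The task is to find a largest packing.

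\subsection{Related Work}
Navigable networks were studied as equilibria by Guly\'as et al.~\cite{Gulyas}, who consider directed edges and describe each agent's task as a set cover problem. Berger et al.~\cite{Berger} add the stretch of the routes to the cost function, again with directed edges, and show that equilibria can then fail to exist in the plane.

Directed navigable graphs are also central to nearest neighbor search~\cite{Diwan}. Conway et al.~\cite{Conway} and Khanna, Padaki and Waingarten~\cite{KPW} give logarithmic approximations for the sparsest such graph, together with logarithmic hardness. Chen and Zhang~\cite{CZ} prove hardness for a bicriteria version in general metrics. These lower bounds come from the covering problems of single nodes, and they use general metrics or growing dimension. In the plane the covering problem of a single node is easy, so our reduction needs a different source of hardness.

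Greedy routing always succeeds on a Delaunay triangulation~\cite{BM}. If every location in the plane can be a destination, all non-degenerate Delaunay edges are even necessary~\cite{GHS}. In our model only agents are destinations, so many of these edges can be dispensable.

APX-hardness in the plane is known for several geometric covering and packing problems, see Chan and Grant~\cite{CG}. We share with such reductions the general idea of storing a set system in tiny differences between large, nearly identical shapes. In our problem the shapes are not part of the input. They are determined by the agents, and every agent that we add to create a shape has demands of its own.

The closest work is that of Lenzner and Machaira~\cite{LM}. Besides the results above, they bound the price of anarchy in the plane between $1.75$ and $1.8$, and they show that best response dynamics can cycle. They also prove that computing a best response is NP-hard. That proof places the agents on a line and uses a profile in which the other agents cannot route greedily. It does not concern the SO, which on a line is the sorted path. We are not aware of an earlier proof, even of NP-hardness, for the SO in the plane.

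\subsection{Our Contribution}
Our main result is that computing a SO of the unrestricted game in the Euclidean plane is APX-hard, and that it has no $2^{o(n)}$-time algorithm under the Exponential Time Hypothesis (Theorem~\ref{thm:hard}). In our instances the optimal cost is attained by a NE, so the same holds for the cheapest NE. Thus the problem is trivial in dimension one and APX-hard in every higher dimension. Already in the plane it is separated from its directed counterpart.

The result rests on an exact encoding (Theorem~\ref{thm:encode}). A \textsc{set packing} instance with $m$ elements, $k$ sets and total set size $L$ becomes a set of $4m+3k+L+2$ points whose SO has exactly $6m+5k+L-\nu$ edges, where $\nu$ is the size of a largest packing. The set system need not be planar, and there are no crossing gadgets.

For the Delaunay game we prove that a navigable exact NE always exists (Theorem~\ref{thm:ne}). It is found by deleting superfluous edges, starting with the \emph{shortest} one. A standard separator argument also gives an approximation scheme for the SO of this game (Theorem~\ref{thm:ptas}). We do not settle whether the unrestricted game always has a NE in the plane.

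\section{Properties for Greedy Routing}
We collect the tools that are used for the two games.

\paragraph{General Metrics.} The first lemma is the well-known local description of navigability, see~\cite{Gulyas,Conway}.

\begin{lemma}\label{lem:local}
A network is navigable if and only if every demand is served by one of its edges.
\end{lemma}
\begin{proof}
The first edge of a greedy routing path from $u$ to $t$ serves $(u,t)$. Conversely, if all demands are served, we can repeatedly move to a neighbor closer to $t$. No node is visited twice, so we arrive at $t$.
\end{proof}

Let $u$ buy the edge $e$ in the profile $\s$. A \emph{witness} for $e$ is a demand $(u,t)$ that is served by $e$ and by no other edge of $G(\s)$. Witnesses certify stability.

\begin{lemma}\label{lem:witness}
Let $G(\s)$ be navigable, let no edge be bought twice, and let a witness be chosen for every bought edge. If, for every agent $u$, each admissible edge serves at most $\beta$ of the witnesses chosen for $S_u$, then $\s$ is a $\beta$-NE. For $\beta=1$ it is a NE.
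\end{lemma}
\begin{proof}
Agent $u$ has cost $|S_u|$ and it has $|S_u|$ distinct witnesses. None of them is served by an edge that another agent buys. Any strategy of $u$ with finite cost must therefore serve all of them with its own edges. This takes at least $|S_u|/\beta$ edges.
\end{proof}

\paragraph{2D Euclidean Metric.} Expanding squared distances shows that
\begin{equation}\label{eq:step}
u+\sigma \text{ is closer to $t$ than } u \quad\Longleftrightarrow\quad 2\ip{\sigma}{t-u}>|\sigma|^2 ,
\end{equation}
and that $u+\sigma$ is farther from $t$ if the reverse strict inequality holds.

A \emph{chain} is a sequence of points $p_1,\dots,p_q$ whose \emph{steps} $p_{i+1}-p_i$ are non-zero and have pairwise non-negative inner products. Its \emph{chain edges} join consecutive points. Chains are standard examples of self-approaching paths~\cite{ACGLP}.

\begin{lemma}\label{lem:chain}
In a chain, $d(p_i,p_j)$ is larger than both $d(p_{i+1},p_j)$ and $d(p_i,p_{j-1})$ for all $i<j$. In particular, the chain edges serve all demands between points of the chain. If all steps have length $\ell$, then non-consecutive points have distance at least $\sqrt2\,\ell$.
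\end{lemma}
\begin{proof}
The number $d(p_i,p_j)^2$ is the sum of $\ip{\sigma}{\sigma'}$ over all ordered pairs of steps between $p_i$ and $p_j$. All terms are non-negative, and the diagonal terms are the squared step lengths.
\end{proof}

Now fix a Delaunay triangulation $\DT$. The \emph{link} of $u$ is the graph on the neighbors of $u$ in $\DT$ in which $v$ and $v'$ are adjacent if $uvv'$ is a triangle of $\DT$. It is a path if $u$ lies on the boundary of the convex hull, and a cycle otherwise. Let $A(u,t)$ be the set of neighbors of $u$ in $\DT$ that lie in $C(u,t)$. The next lemma follows from the classical relation between Delaunay triangulations and convex hulls of inverted points~\cite{Brown}. We give a proof that allows for degenerate positions.

\begin{lemma}\label{lem:arc}
For every agent $u$ the following holds.
\begin{enumerate}
\item[(a)] For every $t\ne u$, the set $A(u,t)$ is non-empty and connected in the link of $u$.
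\item[(b)] For every agent $p\neq u$ there are two neighbors $v,v'$ of $u$ in $\DT$ such that every set $C(u,t)$ that contains $p$ also contains $v$ or $v'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Place $u$ at the origin and write $p^*=p/|p|^2$ for $p\in\P\setminus\{u\}$. By~\eqref{eq:step}, we have $p\in C(u,t)$ if and only if $p^*$ lies in the open half-plane $H_t=\{y: 2\ip{y}{t}>1\}$. Note that $0\notin H_t$. Let $\Pi$ be the convex hull of $0$ and all points $p^*$.

Consider a triangle $uvv'$ of $\DT$ with circumcenter $o$. Its circumcircle is empty, so $2\ip{p^*}{o}\le 1$ for all $p$, with equality for $v$ and $v'$. Hence the segment from $v^*$ to $v'^*$ lies on the boundary of $\Pi$. If the link is a path and $v$ is one of its ends, then $\P$ lies in a closed half-plane bounded by the line $uv$. So the segment from $0$ to $v^*$ also lies on the boundary of $\Pi$.

The triangles at $u$ span sectors with disjoint interiors. Thus all these segments together form a simple closed curve, which must be the entire boundary of $\Pi$. It visits the inverted neighbors in the order of the link, and it is closed through $0$ if the link is a path.

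It follows that each $p^*$ lies in a triangle with corners $0,v^*,v'^*$, where $v$ and $v'$ are adjacent in the link. A half-plane that contains $p^*$ but not $0$ contains $v^*$ or $v'^*$. This proves (b), and taking $p=t$ shows $A(u,t)\neq\emptyset$. Finally, $H_t$ meets the boundary of the convex polygon $\Pi$ in a connected set that avoids $0$. So $A(u,t)$ is connected in the link.
\end{proof}

\section{Greedy Routing: Unrestricted Edges}
In this section we prove the main result. We first construct the point set, then determine its optimal cost, and then draw the consequences.

\subsection{Encoding Set Systems in the Plane}
Fix a \textsc{set packing} instance $Q_1,\dots,Q_k\subseteq\{1,\dots,m\}$ and let $L=\sum_{i=1}^k|Q_i|$. We add an auxiliary element $0$ and an auxiliary set $Q_0=\{0,\dots,m\}$, which is never part of a packing.

\paragraph{Idea.} The agents form three short chains that are far from each other, see Figure~\ref{fig:construction}. The chain $X$ has an agent $x_j$ for every element, and the chain $W$ has an agent $w_i$ for every set $Q_i$ with $i\geq 1$. The chain $T$ has an agent $t_{ij}$ for every pair with $j\in Q_i$.

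The two chain neighbors of $w_i$ lie on opposite sides of $w_i$. They serve all destinations outside a thin strip, and this strip meets $T$ exactly in the points $t_{ij}$ with $j\in Q_i$. The disk around $t_{ij}$ with $w_i$ on its boundary contains exactly one point of $X$, namely $x_j$. So $w_i$ needs one further edge, unless all elements of $Q_i$ link to it. Each $x_j$ needs one edge towards $W$ anyway, and it can donate this edge to only one set. Hence the agents $w_i$ that save their edge form a packing.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.7,font=\small]
\fill[gray!20] (0.92,1.94)--(1.08,2.06)--(2.70,-0.10)--(2.54,-0.22)--cycle;
\draw[dashed] (2.5,0) ++(110:2.5) arc (110:196:2.5);
\foreach \y in {-0.5,-0.25,0,0.25}{\draw (0,\y)--++(-0.1,0.05)--++(0.1,0.2);}
\foreach \y in {-0.5,-0.25,0,0.25,0.5}{\fill (0,\y) circle (0.02);}
\draw (0.64,1.48)--(0.96,1.72)--(0.84,1.88)--(1.16,2.12)--(1.04,2.28)--(1.36,2.52);
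\fill (0.8,1.6) circle (0.02);
\fill (1,2) circle (0.025);
\fill (1.2,2.4) circle (0.02);
\draw (1.95,0.025)--(2.05,-0.025)--(2.45,0.025)--(2.55,-0.025)--(2.95,0.025)--(3.05,-0.025);
\fill (2.5,0) circle (0.025);
\node[right] at (0.02,0) {$x_j$};
\node at (0.84,2.10) {$w_i$};
\node at (2.40,-0.22) {$t_{ij}$};
\node at (-0.4,0) {$X$};
\node at (1.58,2.55) {$W$};
\node at (3.25,0) {$T$};
\end{tikzpicture}
\caption{The three chains (not to scale). The chain edges of $w_i$ do not serve destinations in the gray strip. The dashed circle has center $t_{ij}$ and passes through $w_i$. The only point of $X$ inside it is $x_j$.}
\label{fig:construction}
\end{figure}

\paragraph{Construction.} Set
\[
\lambda=100m,\qquad \rho=20\lambda k,\qquad R=5000\,\lambda k^2m,\qquad r_i=R+5\lambda i\quad(0\le i\le k).
\]
Then $\rho\le R/250$ and $\rho^2/R\le\lambda/10$. We use the orthogonal vectors $f=(4,3)$ and $g=(-3,4)$. Both have length $5$, and $2f+g=(5,10)$.

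\begin{itemize}
\item The \emph{element chain} $X$ consists of the points $x_j=(0,5j)$ for $0\le j\le m$, with the two points $x_j+(-2,1)$ and $x_j+(-1,3)$ inserted between $x_j$ and $x_{j+1}$. Its steps are $(-2,1),(1,2),(1,2)$, repeated.

\item The \emph{set chain} $W$ is $a_1,w_1,b_1,\dots,a_k,w_k,b_k$, where
\[
w_i=(r_i,2r_i),\qquad a_i=w_i-\lambda f,\qquad b_i=w_i+\lambda f .
\]
Its steps are $\lambda f,\lambda f,\lambda g$, repeated. The points of $W_i=\{a_i,w_i,b_i\}$ have \emph{level} $i$, and $W_{<i}$ is the set of points of smaller level.

\item The \emph{destination chain} $T$ is the union of the groups $T_i=\{t_{ij}: j\in Q_i\}$ for $0\le i\le k$, where
\[
t_{ij}=z_i+(-10j+\delta_{ij},\,5j),\qquad z_i=(5r_i/2,\,0).
\]
Here $\delta_{ij}$ is the largest integer multiple of $1/r_k$ that is strictly smaller than $25j^2/(2r_i)$. We order $T$ by the first coordinate and call its first point $t^\circ$.
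\end{itemize}

Let $\P=X\cup W\cup T$. The chains have $3m+1$, $3k$ and $m+1+L$ points. We have $|\delta_{ij}|\le1/2$, and hence
\begin{equation}\label{eq:group}
|t-z_i|\le\lambda/5\qquad\text{for all } t\in T_i .
\end{equation}
All points of $X$, $W$ and $T$ are within distance $\rho$ of the respective \emph{anchor}
\[
o_X=(0,0),\qquad o_W=(R,2R),\qquad o_T=(5R/2,0).
\]
Note that $o_W-o_T=(R/2)\,g$ and $w_i-z_i=(r_i/2)\,g$.

\paragraph{Distances.} We start with the comparisons that depend only on the anchors.

\begin{lemma}\label{lem:coarse}
The sequences $X$, $W$ and $T$ are chains, and the following holds.
\begin{enumerate}
\item[(a)] Distances within a chain are at most $2\rho$. Distances between $X$ and $W$ lie between $2R$ and $2.3R$. Distances between $T$ and $X\cup W$ exceed $2.4R$.
\item[(b)] A chain edge serves the demand $(u,t)$ in each of these cases:
\begin{itemize}
\item $u\in X\setminus\{x_0,\dots,x_m\}$ and $t\notin X$, using the successor of $u$;
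\item $u\in T\setminus\{t^\circ\}$ and $t\notin T$, using the predecessor of $u$;
\item $u\in W\setminus\{a_1\}$ and $t\in X$, using the predecessor of $u$;
\item $u\in\{a_2,\dots,a_k\}$ and $t\in T$, using the predecessor of $u$.
\end{itemize}
\end{enumerate}
\end{lemma}
\begin{proof}
In $X$ and in $W$, any two steps are equal or orthogonal. Let $\sigma=(\sigma_1,\sigma_2)$ be a step of $T$. Within a group we have $\sigma_2=-5h$ and $\sigma_1\ge 10h-1$ for some integer $h\ge1$. Between consecutive groups we have $\sigma_1\ge12\lambda$ and $|\sigma_2|\le\lambda$ by~\eqref{eq:group}. In both cases
\begin{equation}\label{eq:Tstep}
\sigma_1>0\qquad\text{and}\qquad-\sigma_1\le\sigma_2\le\sigma_1/4 .
\end{equation}
Any two such vectors have a non-negative inner product, so $T$ is a chain.

Part (a) follows from $d(o_X,o_W)=\sqrt5R$, $d(o_T,o_X)=d(o_T,o_W)=5R/2$ and $2\rho\le R/125$.

For (b), let $o$ and $o'$ be the anchors of $u$ and $t$, and let $u+\sigma$ be the stated neighbor. It suffices to show $\ip{\sigma}{o'-o}\ge|\sigma|R/2$. Indeed, $t-u$ differs from $o'-o$ by at most $2\rho$, and $|\sigma|\le2\rho$. So we then get $2\ip{\sigma}{t-u}\ge|\sigma|(R-4\rho)>|\sigma|^2$, and~\eqref{eq:step} applies.

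In the first case $\sigma=(1,2)$, and $\ip{\sigma}{o'-o}$ is $5R$ or $5R/2$. In the second case $-\sigma$ is a step $(\sigma_1,\sigma_2)$ of $T$, and the inner product is $5R\sigma_1/2$ or $(3\sigma_1-4\sigma_2)R/2$. By~\eqref{eq:Tstep} both are at least $R\sigma_1\ge|\sigma|R/2$. In the third case $\sigma$ is $-\lambda f$ or $-\lambda g$, so $|\sigma|=5\lambda$, and the inner product is $10\lambda R$ or $5\lambda R$. In the last case $\sigma=-\lambda g$, and the inner product is $25\lambda R/2$.
\end{proof}

The set system is stored in the finer comparisons of distances to $T$.

\begin{lemma}\label{lem:fine}
Let $t=t_{lj}\in T_l$ and $1\le i\le k$.
\begin{enumerate}
\item[(a)] The point $a_i$ is closer to $t$ than $w_i$ if $l<i$, and farther otherwise. The point $b_i$ is closer to $t$ than $w_i$ if $l>i$, and farther otherwise.
\item[(b)] Every point of $W_i$ is closer to $t$ than all points of larger level. It is closer to $t$ than all points of $X$ if $i<l$, and farther than all points of $X$ if $i>l$.
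\item[(c)] The point $x_j$ is closer to $t$ than all other points of $X$. If $l\ge1$, then $x_j$ is closer to $t$ than $w_l$, and all other points of $X$ are farther from $t$ than $w_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $z_i-w_i$ is orthogonal to $f$, we have
\[
\ip{f}{t-w_i}=\ip{f}{z_l-z_i}+\ip{f}{t-z_l}=50\lambda(l-i)+\ip{f}{t-z_l}.
\]
By~\eqref{eq:group} the last term has absolute value at most $\lambda$. By~\eqref{eq:step}, the comparison of $b_i$ with $w_i$ is decided by comparing $\ip{f}{t-w_i}$ with $12.5\lambda$. For $a_i$ the threshold is $-12.5\lambda$. This gives both claims.

(b) Every $x\in X$ has $|x|\le5m$. With~\eqref{eq:group} this yields
\begin{equation}\label{eq:dX}
\bigl|\,d(x,t)-5r_l/2\,\bigr|\le\lambda .
\end{equation}
For $p\in W_i$ write $p-t=\xi\, g/5+\eta\, f/5$, so that $d(p,t)^2=\xi^2+\eta^2$. We have $\ip{g}{p}=5r_i$ and $\ip{g}{z_l}=-15r_l/2$. So $\xi$ differs by at most $\lambda/5$ from
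\[
r_i+3r_l/2=5r_l/2+5\lambda(i-l).
\]
In particular $\xi\ge2R$. Since $o_W-o_T$ is orthogonal to $f$, we have $|\eta|\le2\rho$. Therefore $0\le d(p,t)-\xi\le\eta^2/(2\xi)\le\rho^2/R\le\lambda/10$, and
\begin{equation}\label{eq:dW}
\bigl|\,d(p,t)-5r_l/2-5\lambda(i-l)\,\bigr|\le\lambda .
\end{equation}
All claims of (b) follow from~\eqref{eq:dX} and~\eqref{eq:dW}.

(c) Write $t=(y,5j)$, where $y=5r_l/2-10j+\delta_{lj}>0$. Then $d(x_j,t)=y$. Every other point $x\in X$ has a non-positive first coordinate, so
\[
d(x,t)^2\ge y^2+d(x,x_j)^2\ge y^2+5 .
\]
For $l\ge1$ we compute
\[
d(w_l,t)^2=(y-r_l)^2+(2r_l-5j)^2=y^2+25j^2-2r_l\delta_{lj}.
\]
By the choice of $\delta_{lj}$ we have $0<25j^2-2r_l\delta_{lj}\le2r_l/r_k\le2$. Hence $y^2<d(w_l,t)^2<y^2+5$.
\end{proof}

We can now list the demands that determine the number of edges. For $1\le i<k$, fix an arbitrary point $q_i\in T_{i+1}$.

\begin{lemma}\label{lem:cand}
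The candidate sets satisfy the following.
\begin{enumerate}
\item[(a)] If $v$ is the predecessor of $u$ in $X$ or in $W$, then $C(u,v)=\{v\}$.
\item[(b)] $C(x_j,t_{0j})=T$ for $0\le j\le m$.
\item[(c)] $W\subseteq C(x_j,w_1)\subseteq X\cup W$ for $0\le j\le m$, and this set contains no chain neighbor of $x_j$.
\item[(d)] $C(b_i,q_i)=T\cup W_{<i}$ for $1\le i<k$.
\item[(e)] $C(w_i,t_{ij})=T\cup W_{<i}\cup\{x_j\}$ for $1\le i\le k$ and $j\in Q_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Within each of $X$ and $W$ all steps have the same length. So (a) follows from Lemmas~\ref{lem:chain} and~\ref{lem:coarse}(a).

The inclusions in (c) follow from Lemma~\ref{lem:coarse}(a). The predecessor of $x_j$ is farther from $w_1$ than $x_j$ by Lemma~\ref{lem:coarse}(b). The successor is farther by~\eqref{eq:step}, because $\ip{(-2,1)}{w_1-x_j}=-5j\le0$.

The sets in (b), (d) and (e) contain $T$ by Lemma~\ref{lem:coarse}(a). For the remaining points we use Lemma~\ref{lem:fine}. In (b), its part (b) excludes $W$ and its part (c) excludes $X$. In (d) and (e), its part (a) excludes the points of level $i$, and its part (b) decides the other levels. Finally, its part (b) excludes $X$ in (d), and its part (c) leaves exactly $x_j$ in (e).
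\end{proof}

\subsection{Nash Equilibria and Social Optima}
Let $M=6m+5k+L$. The three chains have $4m+3k+L-1$ edges in total, and
\begin{equation}\label{eq:count}
M=(4m+3k+L-1)+2(m+1)+(k-1)+k .
\end{equation}
We first turn packings into equilibria.

\begin{lemma}\label{lem:upper}
For every packing $I$ there is a NE on $\P$ with social cost $M-|I|$.
\end{lemma}
\begin{proof}
The agents buy the following edges.
\begin{enumerate}
\item Every agent that has a predecessor in its chain buys the edge to it.
\item Every $x_j$ buys the edge to $t^\circ$.
\item Every $x_j$ buys the edge to $w_i$ if $j\in Q_i$ for some $i\in I$. This index is unique. If there is no such index, $x_j$ buys the edge to $a_1$. In particular, $x_0$ is adjacent to $a_1$.
\item Every $b_i$ with $i<k$ and every $w_i$ with $i\notin I$ buys the edge to $t^\circ$.
\end{enumerate}
No edge is bought twice, and by~\eqref{eq:count} there are $M-|I|$ edges.

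\emph{Navigability.} Demands within a chain are served by Lemma~\ref{lem:chain}. By Lemma~\ref{lem:coarse}(a), an edge from $u$ into another chain serves all demands of $u$ with a destination in that chain. We go through the demands between chains that Lemma~\ref{lem:coarse}(b) leaves open.
\begin{itemize}
\item Each $x_j$ has an edge into $T$ and an edge into $W$.
\item The agent $t^\circ$ is adjacent to $x_0$. This serves its destinations in $X$, and by Lemma~\ref{lem:coarse}(a) also those in $W$.
\item The agent $a_1$ is adjacent to $x_0$. This serves its destinations in $X$, and by Lemma~\ref{lem:fine}(b) also those in $T_0$. Its edge to $w_1$ serves the other groups by Lemma~\ref{lem:fine}(a).
\item Each $b_i$ with $i<k$ has an edge into $T$. For $b_k$, the edge to $w_k$ serves all of $T$ by Lemma~\ref{lem:fine}(a).
\item Each $w_i$ with $i\notin I$ has an edge into $T$. For $i\in I$, the chain edges of $w_i$ serve $T\setminus T_i$ by Lemma~\ref{lem:fine}(a). Each demand $(w_i,t_{ij})$ is served by the edge $\{x_j,w_i\}$, by Lemma~\ref{lem:cand}(e).
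\end{itemize}
By Lemma~\ref{lem:local} the network is navigable.

\emph{Stability.} For the edge from $u$ to its predecessor $v$ we choose the demand $(u,v)$. In $X$ and $W$ this is a witness by Lemma~\ref{lem:cand}(a). If $u\in T$, then $u\neq t^\circ$, so $u$ has no neighbors besides $v$ and possibly its successor. The successor is farther from $v$ than $u$ by Lemma~\ref{lem:chain}, so again $(u,v)$ is a witness.

For the edges of $x_j$ into $T$ and into $W$ we choose $(x_j,t_{0j})$ and $(x_j,w_1)$, respectively. For $\{b_i,t^\circ\}$ we choose $(b_i,q_i)$. For $\{w_i,t^\circ\}$ we choose $(w_i,t_{ij})$ with any $j\in Q_i$. Note that here $i\notin I$, so $w_i$ has no neighbor in $X$. By Lemma~\ref{lem:cand}, the candidate set of each of these demands contains exactly one neighbor of the buyer, namely the other endpoint of the edge. So they are witnesses.

An agent in $T$ buys at most one edge. For every other agent, Lemma~\ref{lem:cand} shows that the candidate sets of its witnesses are pairwise disjoint. Thus Lemma~\ref{lem:witness} applies with $\beta=1$.
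\end{proof}

Next we show that packings are the only way to save edges.

\begin{lemma}\label{lem:lower}
Given a navigable network $G=(\P,E)$, we can compute in polynomial time a packing $I$ with $|E|\ge M-|I|$.
\end{lemma}
\begin{proof}
We select four pairwise disjoint subsets of $E$.

Let $E_1$ consist of the chain edges of $X$ and $W$ and of all edges of $G$ inside $T$. The former belong to $E$ by Lemma~\ref{lem:cand}(a). By Lemma~\ref{lem:coarse}(a), a greedy routing path between two points of $T$ stays in $T$. So $T$ induces a connected subgraph, and $|E_1|\ge4m+3k+L-1$.

Let $E_2$ contain, for each $j$, one edge that serves $(x_j,t_{0j})$. By Lemma~\ref{lem:cand}(b) these are $m+1$ distinct edges between $X$ and $T$.

Let $E_3$ contain, for each $j$, one edge $e_j$ that serves $(x_j,w_1)$. An edge serves the destination $w_1$ for at most one of its endpoints, so these are $m+1$ distinct edges. By Lemma~\ref{lem:cand}(c) they are not chain edges and they avoid $T$. Hence they are not in $E_1\cup E_2$. Define
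\[
I=\bigl\{\,i\in\{1,\dots,k\} : e_j=\{x_j,w_i\}\text{ for all } j\in Q_i\,\bigr\}.
\]
For each $j$ there is at most one $i$ with $e_j=\{x_j,w_i\}$, so $I$ is a packing.

Finally we define $E_4$. For each $i<k$ we select for $b_i$ an edge that serves $(b_i,q_i)$. For each $i\in\{1,\dots,k\}\setminus I$ we take some $j\in Q_i$ with $e_j\ne\{x_j,w_i\}$ and select for $w_i$ an edge that serves $(w_i,t_{ij})$.

By Lemma~\ref{lem:cand}(d) and (e), the other endpoint of such an edge lies outside $W$ or has a smaller level. So the edge determines the agent for which it was selected, and $|E_4|=(k-1)+(k-|I|)$. These edges are not chain edges, since both chain neighbors of $w_i$ and of $b_i$ have level at least $i$. As they have an endpoint in $W$, they are not in $E_1\cup E_2$. An edge of $E_4$ that meets $X$ has the form $\{x_j,w_i\}$ with $e_j\neq\{x_j,w_i\}$. It also differs from $e_{j'}$ for $j'\ne j$, because $e_{j'}$ contains $x_{j'}$. So $E_4$ is disjoint from $E_3$.

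Adding up and using~\eqref{eq:count} gives $|E|\ge M-|I|$.
\end{proof}

Multiplying all coordinates by $r_k$ makes them integers of absolute value $O(R^2)=O(m^4k^4)$ and does not change the game. Together, the two lemmas give the following.

\begin{theorem}\label{thm:encode}
Consider a \textsc{set packing} instance with $m$ elements, $k$ non-empty sets of total size $L$, and a largest packing of size $\nu$. In polynomial time we can compute $4m+3k+L+2$ points in $\mathbb{Z}^2$, with coordinates of absolute value $O(m^4k^4)$, on which both the SO and the cheapest NE have social cost exactly
\[
6m+5k+L-\nu .
\]
Every navigable network on these points with $6m+5k+L-h$ edges yields in polynomial time a packing of size at least $h$.
\end{theorem}

\begin{remark}
Ties between distances are used only in Lemma~\ref{lem:cand}(a). All other comparisons in the proofs are strict. So the formula for the cost survives every sufficiently small perturbation after which the step lengths decrease along $X$ and along $W$. Among these perturbed sets are point sets in general position.
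\end{remark}

\subsection{Computational Complexity}
We use two known facts. First, \textsc{minimum vertex cover} is APX-hard on $3$-regular graphs~\cite{AK}. In particular, there is an $\varepsilon_0>0$ such that it has no polynomial-time $(1+\varepsilon_0)$-approximation on these graphs unless $\mathrm{P}=\mathrm{NP}$. Second, under the Exponential Time Hypothesis (ETH), a maximum independent set of a graph $(V,F)$ cannot be computed in time $2^{o(|V|+|F|)}$~\cite{IPZ}.

\begin{theorem}\label{thm:hard}
Consider the unrestricted game with undirected edges on $n$ points in the Euclidean plane.
\begin{enumerate}
\item[(a)] Computing a SO is APX-hard. In particular, there is an $\varepsilon>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm computes a navigable network with at most $1+\varepsilon$ times the optimal number of edges.
\item[(b)] Under ETH, no algorithm computes a SO in time $2^{o(n)}$.
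\end{enumerate}
Both statements hold even if the coordinates are integers bounded by a polynomial in $n$ and some SO is a NE. Hence they also hold for computing a cheapest NE.
\end{theorem}
\begin{proof}
Let $H=(V,F)$ be a graph without isolated vertices, and let $\tau$ be the size of its smallest vertex cover. Take the edges of $H$ as elements and, for each vertex, the set of its incident edges. Packings are then the independent sets of $H$, that is, the complements of its vertex covers. We have $m=|F|$, $k=|V|$, $L=2|F|$ and $\nu=|V|-\tau$. Theorem~\ref{thm:encode} gives $n=6|F|+3|V|+2$ points on which the SO and the cheapest NE both cost
\[
8|F|+4|V|+\tau .
\]
Moreover, a navigable network with $8|F|+4|V|+h$ edges yields a vertex cover of size at most $h$. Since $n$ is linear in $|V|+|F|$, this proves (b).

For (a), let $H$ be $3$-regular. Then $|F|=3|V|/2$ and $\tau\ge|F|/3=|V|/2$. So the optimal cost is $16|V|+\tau\le33\tau$. A navigable network within a factor $1+\varepsilon$ of the optimum therefore yields a vertex cover of size at most $(1+33\varepsilon)\tau$. This is an approximation-preserving reduction, and we can take $\varepsilon=\varepsilon_0/33$.
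\end{proof}

Since the plane embeds isometrically into $\mathbb{R}^D$, Theorem~\ref{thm:hard} holds in every dimension $D\ge2$. Part (a) applies to any algorithm that outputs a navigable network. So it also limits algorithms for approximate equilibria, such as the one in~\cite{LM}.

\section{Greedy Routing: Delaunay Edges}
We turn to the Delaunay game. Throughout this section, $\P$ is a non-collinear set in the Euclidean plane and $\DT$ is any Delaunay triangulation of $\P$. General position is not required.

\subsection{Nash Equilibria}
By Lemmas~\ref{lem:local} and~\ref{lem:arc}(a), the network $\DT$ is navigable. Deleting superfluous edges in an arbitrary order gives a network in which every edge has a witness. This alone does not give stability, because an agent may be able to replace two of its edges by one. Algorithm~\ref{alg:ne} avoids this by its choice of the order. It is opposite to the order of the reverse-delete algorithm for minimum spanning trees~\cite{Kruskal}.

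\begin{algorithm}[h]
\caption{Shortest-first deletion}\label{alg:ne}
\begin{algorithmic}[1]
\State $E\gets$ edges of $\DT$, and $S_u\gets\emptyset$ for all $u\in\P$
\ForAll{edges $e$ of $\DT$ by non-decreasing length, with ties broken arbitrarily}
  \If{$e$ is the only edge of $E$ that serves some demand $(u,t)$}
    \State choose one such demand, add $e$ to $S_u$, and record $(u,t)$ as the witness of $e$
  \Else
    \State $E\gets E\setminus\{e\}$
  \EndIf
\EndFor
\State \Return $\s=(S_u)_{u\in\P}$
\end{algorithmic}
\end{algorithm}

The reason for this order is that locally shortest edges can never be deleted.

\begin{lemma}\label{lem:valley}
Let $y$ have two neighbors $y^-$ and $y^+$ in the link of $u$, and suppose that $d(u,y)\le d(u,y^-)$ and $d(u,y)\le d(u,y^+)$. Then every navigable subgraph of $\DT$ contains the edge $\{u,y\}$.
\end{lemma}
\begin{proof}
Consider the demand $(y,u)$. The set $A(y,u)$ contains $u$, and by Lemma~\ref{lem:arc}(a) it is connected in the link of $y$. The two triangles at the edge $\{u,y\}$ are $uyy^-$ and $uyy^+$. So the neighbors of $u$ in the link of $y$ are $y^-$ and $y^+$. Neither of them is closer to $u$ than $y$ is. Hence $A(y,u)=\{u\}$, and $\{u,y\}$ is the only edge of $\DT$ that serves $(y,u)$.
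\end{proof}

\begin{theorem}\label{thm:ne}
In the Euclidean plane, every Delaunay game has a NE whose network is navigable. Given $\DT$, Algorithm~\ref{alg:ne} computes one with $O(n^2)$ arithmetic operations. This profile is also a $2$-NE of the unrestricted game.
\end{theorem}
\begin{proof}
Initially all demands are served, and no deletion changes this. So $G(\s)$ is navigable. Every remaining edge is bought exactly once. Since $E$ only shrinks, its recorded demand is a witness in $G(\s)$.

Suppose that $u$ buys $\{u,v\}$ with witness $(u,t)$. When this edge was examined, all other edges from $u$ to $A(u,t)$ had already been deleted. Therefore
\begin{equation}\label{eq:deleted}
\{u,y\}\text{ is deleted and } d(u,y)\le d(u,v)\qquad\text{for all } y\in A(u,t)\setminus\{v\}.
\end{equation}

Let $u$ buy a second edge $\{u,v'\}$ with witness $(u,t')$, and write $A=A(u,t)$ and $A'=A(u,t')$. We claim that $A\cap A'=\emptyset$. Suppose not. By~\eqref{eq:deleted} we have $v\notin A'$ and $v'\notin A$, and by Lemma~\ref{lem:arc}(a) both sets are connected in the link of $u$. Take a shortest path inside $A$ from $v$ to $A\cap A'$, and continue with a simple path inside $A'$ to $v'$. The first part meets $A'$ only in its last node. So we obtain a simple path
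\[
v=y_0,\;y_1,\;\dots,\;y_h=v'
\]
in the link of $u$, with $h\ge2$, $y_1\in A$ and $y_{h-1}\in A'$.

By~\eqref{eq:deleted}, applied to both edges, the edges from $u$ to $y_1,\dots,y_{h-1}$ are all deleted. Moreover, $d(u,y_1)\le d(u,y_0)$ and $d(u,y_{h-1})\le d(u,y_h)$. Among $y_1,\dots,y_{h-1}$, let $y_i$ have the smallest distance to $u$. Then $d(u,y_i)$ is at most $d(u,y_{i-1})$ and at most $d(u,y_{i+1})$. By Lemma~\ref{lem:valley} the navigable network $G(\s)$ contains $\{u,y_i\}$. This contradiction proves the claim.

So every edge of $\DT$ serves at most one witness of $u$, and $\s$ is a NE of the Delaunay game by Lemma~\ref{lem:witness}. By Lemma~\ref{lem:arc}(b) and the claim, an arbitrary edge serves at most two witnesses of $u$. Hence $\s$ is a $2$-NE of the unrestricted game.

For the running time, we store for each demand the number of edges of $E$ that serve it. There are $O(n)$ edges, and each of them concerns only the $O(n)$ demands of its endpoints.
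\end{proof}

\subsection{Computational Complexity}
In contrast to Theorem~\ref{thm:hard}, the SO of the Delaunay game can be approximated arbitrarily well. We use the separator method of Lipton and Tarjan~\cite{LT}: for every $\gamma>0$ and every planar graph on $n$ nodes, one can find in polynomial time at most $\gamma n$ nodes whose removal leaves components with $O(1/\gamma^2)$ nodes each.

\begin{theorem}\label{thm:ptas}
For every fixed $\varepsilon>0$, we can compute in polynomial time a navigable subgraph of $\DT$ with at most $1+\varepsilon$ times as many edges as the sparsest navigable subgraph of $\DT$.
\end{theorem}
\begin{proof}
In the plane, all demands of an agent can be served by at most six edges~\cite[Lemma~4]{LM}. By Lemma~\ref{lem:arc}(b) they can thus be served by at most $12$ edges of $\DT$.

Let $Z$ be the set of removed nodes for $\DT$ and $\gamma=\varepsilon/24$. For a component $Y$ of $\DT-Z$, let $F_Y$ be a smallest set of edges of $\DT$ that serves all demands $(u,t)$ with $u\in Y$ and $t\in\P\setminus\{u\}$. An edge from $u\in Y$ to $Z$ serves no other agent of $Y$. So $F_Y$ has at most $12$ such edges for each $u$, since otherwise we could replace them by fewer edges. Hence we can compute $F_Y$ in polynomial time. We try all of the constantly many sets of edges inside $Y$ and, separately for each $u\in Y$, all sets of at most $12$ edges from $u$ to $Z$.

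We output all sets $F_Y$ and, for each agent in $Z$, at most $12$ edges that serve its demands. This network is navigable by Lemma~\ref{lem:local}. Let $E^*$ be the edge set of a sparsest navigable subgraph. Its edges incident to $Y$ serve all demands of the agents in $Y$, and no edge of $\DT$ is incident to two components. Thus $\sum_Y|F_Y|\le|E^*|$. Since $|E^*|\ge n-1\ge n/2$, the output has at most $|E^*|+12\gamma n\le(1+\varepsilon)|E^*|$ edges.
\end{proof}

The network of Theorem~\ref{thm:ptas} is not claimed to be stable, and the equilibrium of Theorem~\ref{thm:ne} is not claimed to be nearly optimal.

\section{Conclusion}
Sharing edges makes the design of greedy routing networks hard to approximate already in the Euclidean plane. Unless $\mathrm{P}=\mathrm{NP}$, every efficient algorithm loses a constant factor, even with central coordination and even on instances that have an optimal equilibrium. If only Delaunay edges are admissible, the optimum has an approximation scheme and exact equilibria always exist.

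Our inapproximability factor is close to $1$, and we have not tried to optimize it. Finding the true threshold in the plane is a natural next step. The existence of exact equilibria in the unrestricted planar game is also not resolved here. Lemma~\ref{lem:valley} shows where our argument stops: with unrestricted edges, the agent $y$ may approach $u$ through a point that is not one of its Delaunay neighbors, and then a locally shortest edge is no longer forced.

\begin{thebibliography}{99}

\bibitem{ACGLP} S.~Alamdari, T.~M. Chan, E.~Grant, A.~Lubiw, and V.~Pathak. Self-approaching graphs. In \emph{Graph Drawing}, 2012.

\bibitem{AK} P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science} 237:123--134, 2000.

\bibitem{Arora} S.~Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{Journal of the ACM} 45(5):753--782, 1998.

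\bibitem{BBKK} M.~de Berg, H.~L. Bodlaender, S.~Kisfaludi-Bak, and S.~Kolay. An ETH-tight exact algorithm for Euclidean TSP. In \emph{FOCS}, 2018.

\bibitem{Berger} J.~Berger, T.~Friedrich, P.~Lenzner, P.~Machaira, and J.~Ruff. Strategic network creation for enabling greedy routing. arXiv:2403.15307, 2024.

\bibitem{BM} P.~Bose and P.~Morin. Online routing in triangulations. \emph{SIAM Journal on Computing} 33(4):937--951, 2004.

\bibitem{Brown} K.~Q. Brown. Voronoi diagrams from convex hulls. \emph{Information Processing Letters} 9(5):223--228, 1979.

\bibitem{CG} T.~M. Chan and E.~Grant. Exact algorithms and APX-hardness results for geometric packing and covering problems. \emph{Computational Geometry} 47(2):112--124, 2014.

\bibitem{CZ} H.~Chen and T.~Zhang. Bicriteria approximate navigable graphs in general metrics. arXiv:2610.34302, 2026.

\bibitem{Conway} A.~Conway, L.~Dhulipala, M.~Farach-Colton, R.~Johnson, B.~Landrum, C.~Musco, Y.~Shechter, T.~Suel, and R.~Wen. Efficiently constructing sparse navigable graphs. arXiv:2507.13296, 2025.

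\bibitem{Diwan} H.~Diwan, J.~Gou, C.~Musco, C.~Musco, and T.~Suel. Navigable graphs for high-dimensional nearest neighbor search: Constructions and limits. arXiv:2405.18680, 2024.

\bibitem{GHS} M.~Ghaffari, B.~Hariri, and S.~Shirmohammadi. On the necessary and sufficient condition of greedy routing supporting geographical data networks. arXiv:0903.5208, 2009.

\bibitem{Gulyas} A.~Guly\'as, J.~B\'ir\'o, A.~K\H{o}r\"osi, G.~R\'etv\'ari, and D.~Krioukov. Navigable networks as Nash equilibria of navigation games. \emph{Nature Communications} 6:7651, 2015.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63(4):512--530, 2001.

\bibitem{KPW} S.~Khanna, A.~Padaki, and E.~Waingarten. Sparse navigable graphs for nearest neighbor search: Algorithms and hardness. arXiv:2507.14060, 2025.

\bibitem{Kruskal} J.~B. Kruskal. On the shortest spanning subtree of a graph and the traveling salesman problem. \emph{Proceedings of the AMS} 7(1):48--50, 1956.

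\bibitem{LM} P.~Lenzner and P.~Machaira. Greedy routing reachability games. arXiv:2601.23126, 2026.

\bibitem{LT} R.~J. Lipton and R.~E. Tarjan. Applications of a planar separator theorem. \emph{SIAM Journal on Computing} 9(3):615--627, 1980.

\bibitem{Mitchell} J.~S.~B. Mitchell. Guillotine subdivisions approximate polygonal subdivisions: A simple polynomial-time approximation scheme for geometric TSP, $k$-MST, and related problems. \emph{SIAM Journal on Computing} 28(4):1298--1309, 1999.

\end{thebibliography}

\end{document}
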